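# A Short Optimality Proof for Rounding Continuous Solutions of Bit Loading Problems in Multicarrier Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the margin adaptive (MA) and rate adaptive (RA) bit loading problems in which $x$ bits on subcarrier $i$ require power $a_i(2^x-1)$, with no upper limit on individual subcarriers. Chung and Kim showed that both are solved exactly by rounding the continuous optimum, with the largest fractional parts rounded up. We give a short, self-contained proof. The price of each bit is a product of two factors, and the bits kept by the rounding are the smallest in each factor separately. This one observation settles both problems, including the boundary cases. The optimality proof needs no water-filling formula and no analysis of integer bit exchanges.

Keywords: Bit Loading, Multicarrier System, Largest Remainder Rounding, Marginal Analysis

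## 1. Introduction

A multicarrier system sends data over $N$ parallel subcarriers of differing quality, and a loading algorithm decides how many bits each one carries. The margin adaptive (MA) problem asks for the least power that supports a given rate. The rate adaptive (RA) problem asks for the greatest rate that a given power supports. Greedy algorithms solve both, but in their basic form they take one step per bit. For the exponential power model of Section 2, Chung and Kim [1, Theorems 3 and 7] showed that it suffices to round the continuous optimum according to its fractional parts. This takes $O(N\log N)$ operations. The purpose of this note is to simplify the proof of their result.

The argument in [1] starts from the explicit Karush-Kuhn-Tucker solution and finds the best floor-or-ceiling rounding. It then tests local changes case by case: one-bit transfers for MA, and one-bit additions and three-bit rearrangements for RA. The sufficiency of these tests is not proved there. Cont and Heidari [2, Proposition 3.5] give a shorter argument for objectives $\sum_i\phi(y_i-x_i)$ with $\phi$ strictly convex. They use exchanges in both directions to confine an optimum to floors and ceilings, and then compare these roundings. With $\phi(u)=2^u$, their result gives the MA theorem when every subcarrier is active in the continuous optimum. Idle subcarriers and the RA problem need further argument.

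The proof below replaces these stages with a single comparison of bit prices (Lemma 2). It covers idle subcarriers without a separate case. It also treats all numbers of upward roundings at once, so RA follows in a few lines. Its ingredients are classical and are credited in Section 2. The contribution is the arrangement of the proof, not a new algorithm.

Section 2 states the problems. Section 3 contains the main lemma and the MA theorem, Section 4 deduces the RA theorem, and Section 5 concludes.

## 2. Bit Loading Problems

Let $S=\{1,\dots,N\}$ and let $a_i>0$ for $i\in S$. Carrying $x_i$ bits on subcarrier $i$ requires power $f_i(x_i)=a_i(2^{x_i}-1)$. For a nonnegative vector $x$, denote the total rate and the total power by

$$|x|=\sum_{i\in S}x_i,\qquad F(x)=\sum_{i\in S}f_i(x_i).$$

The two problems are as follows, for an integer $R\ge0$ and a real number $P\ge0$.

**Problem (MA):**

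$$\min\ F(z)\qquad \text{s.t.}\quad |z|=R,\quad z\in\{0,1,2,\dots\}^N.$$

**Problem (RA):**

$$\max\ |z|\qquad \text{s.t.}\quad F(z)\le P,\quad z\in\{0,1,2,\dots\}^N.$$

The relaxations MA(C) and RA(C) allow all nonnegative real vectors, and in MA(C) we also allow any real $R\ge0$. Their feasible sets are nonempty and compact, so optimal solutions exist.

Solving such problems by selecting the smallest cost increments is classical marginal analysis [3, 4], and we use that idea. Niemeyer and Niemeyer [5] apply it to apportionment, and credit Pólya with the optimality of largest remainder rounding for symmetric convex errors. In bit loading, Campello [6] characterized optimal allocations through one-bit transfers and exploited the doubling of successive increments. Vo et al. [7] showed that no one-bit transfer improves the rounded water-filling vector, and that a greedy completion changes each subcarrier at most once. Farber and Zeger [8] related integer and continuous optima in the analogous source coding problem. A reduction to quadratic objectives, with linear-time algorithms, appears in [9]. None of these results is assumed below.

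## 3. Rounding Method for the MA Problem

### 3.1 The Continuous Optimum of MA(C)

Call a nonnegative real vector $x$ *balanced* if

$$a_j2^{x_j}\le a_i2^{x_i}\qquad\text{for all } i,j\in S \text{ with } x_j>0. \tag{1}$$

This is the usual water-filling condition.

**Lemma 1:** Every optimal solution $x$ of MA(C) is balanced.

**Proof:** If $x_j>0$, a small amount of rate can be moved from $j$ to any other subcarrier $i$. The derivative of $F$ in this direction is $(a_i2^{x_i}-a_j2^{x_j})\ln2$, and optimality makes it nonnegative. □

### 3.2 Optimality of the Rounding for MA

Given a nonnegative real vector $x$, let $\delta_i=x_i-\lfloor x_i\rfloor$, and let $s$ be the number of nonzero $\delta_i$. Number the subcarriers so that $\delta_1\ge\dots\ge\delta_N$, breaking ties arbitrarily. For $\kappa=0,1,\dots,s$, define

$$y_i(\kappa)=\begin{cases}\lfloor x_i\rfloor+1, & i\le\kappa,\\ \lfloor x_i\rfloor, & i>\kappa.\end{cases}$$

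Thus $y(\kappa)$ rounds up the $\kappa$ largest fractional parts. It is the vector produced by the transforms TF(MA) and TF(RA) of [1] from the index set $\{1,\dots,\kappa\}$.

**Lemma 2:** Let $x$ be balanced and let $0\le\kappa\le s$. Every nonnegative integer vector $z$ with $|z|\ge|y(\kappa)|$ satisfies $F(z)\ge F(y(\kappa))$.

**Proof:** For $m=1,2,\dots$, give the $m$-th bit of subcarrier $i$ the price

$$f_i(m)-f_i(m-1)=a_i2^{m-1}=\big(a_i2^{x_i-1}\big)\cdot 2^{\,m-x_i}. \tag{2}$$

An integer vector $z$ uses the bits with $m\le z_i$. There are $|z|$ of them, and their total price is $F(z)$. We compare the bits that $y(\kappa)$ uses with those it does not use, one factor of (2) at a time.

*First factor.* The vector $y(\kappa)$ uses bits only on subcarriers with $x_i>0$. By (1), these have the smallest first factor.

*Second factor.* List all bits in increasing order of $m-x_i$, breaking ties by $i$. First come the bits with $m-x_i\le0$, which make up $y(0)$. Next come those with $0<m-x_i<1$. There is one on each of the subcarriers $1,\dots,s$, in this order, with $m-x_i=1-\delta_i$. So the bits of $y(\kappa)$ form an initial segment of the list, and have the smallest second factors.

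Hence no bit used by $y(\kappa)$ costs more than any bit it does not use. Since prices are positive, no set of at least $|y(\kappa)|$ bits has a smaller total price. □

**Theorem 1 (Theorem 3 of [1]):** Let $R\ge0$ be an integer, let $x$ be optimal for MA(C), and put $r=\sum_i\delta_i$. Then $y(r)$ is optimal for MA.

**Proof:** The number $r=R-\sum_i\lfloor x_i\rfloor$ is an integer between $0$ and $s$, and $|y(r)|=R$. Apply Lemmas 1 and 2. □

**Remark (running time):** The formula for $x$ is needed only to compute it. For balanced $x$, put $W=\min_i a_i2^{x_i}$. Then (1) gives

$$x_i=\max\{0,\log_2(W/a_i)\},\qquad f_i(x_i)=\max\{0,W-a_i\}. \tag{3}$$

Sort the coefficients as $a_{(1)}\le\dots\le a_{(N)}$, and note that $W\ge a_{(1)}$. By (3), $R$ is the largest of the partial sums $\sum_{i\le k}\log_2(W/a_{(i)})$, $1\le k\le N$. Therefore

$$\log_2W=\min_{1\le k\le N}\frac{R+\sum_{i\le k}\log_2a_{(i)}}{k}.$$

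Sorting the $a_i$ and then the $\delta_i$ thus solves MA in $O(N\log N)$ operations. Here arithmetic, comparisons, floors, logarithms and exponentials have unit cost.

## 4. Rounding Method for the RA Problem

### 4.1 The Continuous Optimum of RA(C)

**Lemma 3:** Every optimal solution $x$ of RA(C) is balanced and satisfies $F(x)=P$.

**Proof:** No nonnegative vector of rate $|x|$ uses power less than $P$, since slightly raising one of its coordinates would give a feasible vector of greater rate. So $F(x)=P$, and $x$ is optimal for MA(C) with $R=|x|$. Apply Lemma 1. □

### 4.2 Optimality of the Rounding for RA

Define $\delta_i$, $s$ and $y(\kappa)$ from $x$ as in Section 3.2.

**Theorem 2 (Theorem 7 of [1], with the boundary cases included):** Let $x$ be optimal for RA(C), and let $\kappa^*$ be the largest $\kappa\in\{0,\dots,s\}$ with $F(y(\kappa))\le P$. Then $\kappa^*\le\sum_i\delta_i$, and $y(\kappa^*)$ is optimal for RA.

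**Proof:** The index $\kappa^*$ exists because $F(y(0))\le F(x)=P$. Optimality of $x$ gives $|y(\kappa^*)|\le|x|$, that is, $\kappa^*\le\sum_i\delta_i$.

If $s=0$, then $y(0)=x$ is optimal. Otherwise $\kappa^*\le\sum_i\delta_i<s$, so $y(\kappa^*+1)$ is defined. By Lemmas 2 and 3, every nonnegative integer vector $z$ with $|z|>|y(\kappa^*)|$ satisfies

$$F(z)\ge F(y(\kappa^*+1))>P,$$

and is therefore infeasible. □

**Remark (the statement in [1]):** There, $\kappa^*$ is specified by $G(\kappa^*)\le0<G(\kappa^*+1)$, where $G(\kappa)=F(y(\kappa))-F(x)$. Since $F(x)=P$ and $G$ is strictly increasing, this is the same index. Theorem 7 of [1] also assumes $\kappa^*\ge1$, which can fail even when $\sum_i\delta_i\ge1$. An example is $N=2$, $a_1=a_2=1$, $P=0.9$, where $x_1=x_2=\log_2 1.45>1/2$ but no bit is affordable. Theorem 2 covers this case.

**Remark (running time):** By (3), $P$ is the largest of the partial sums $\sum_{i\le k}(W-a_{(i)})$, $1\le k\le N$. Therefore

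$$W=\min_{1\le k\le N}\frac{P+\sum_{i\le k}a_{(i)}}{k}.$$

Once the $\delta_i$ are sorted, one pass finds $\kappa^*$, because $F(y(\kappa))-F(y(\kappa-1))=a_\kappa2^{\lfloor x_\kappa\rfloor}$. So RA is also solved in $O(N\log N)$ operations.

## 5. Conclusion

For the power model $a_i(2^x-1)$ without per-subcarrier limits, both rounding theorems of Chung and Kim follow from the factorization (2). Continuous optimality controls the first factor, and the order of the fractional parts controls the second. Each rounding $y(\kappa)$ therefore consists of the cheapest bits available. In particular, one continuous optimum yields a minimum-power integer allocation for every integer rate from $\sum_i\lfloor x_i\rfloor$ to $\sum_i\lceil x_i\rceil$. The MA problem selects the one with the prescribed rate, and the RA problem selects the last one within the power budget.
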